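\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.1cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Doubly Robust Instrumented Difference-in-Differences\\ from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main result of \citet{rp} on instrumented
difference-in-differences. That result identifies the local average treatment
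effect on the treated ($LATT$), gives its efficient influence function (EIF),
and shows that the associated estimators are doubly robust and asymptotically
normal. One argument covers panel data and repeated cross-sections, both
control groups, and estimation with or without cross-fitting. The main step
combines the weights of a perturbed distribution with the regressions of the
original one. This expresses the change in the target exactly, so the EIF
follows without differentiating a nuisance function or bounding a remainder.
We also state three conditions that the original proofs use tacitly, and show
by example that they cannot be omitted.
\end{abstract}

\section{Introduction}

Instrumented difference-in-differences (IDiD) compares units exposed to an
instrument with units that are not yet exposed, or never will be. The ratio of
the difference-in-differences (DiD) in the outcome to the DiD in the treatment
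measures the effect of treatment on exposed compliers. \citet{miyaji} formulates
this parameter, $LATT(e,t)$, for staggered exposure.

\citet{rp}, henceforth RP, develops the semiparametric theory with covariates.
The main result is stated there as a sequence of propositions. It says that
$LATT(e,t)$ is a ratio of covariate-adjusted DiD contrasts, that this ratio has
an explicit EIF, that the resulting estimand is doubly robust, and that its
plug-in and double machine learning (DML) estimators attain the nonparametric
efficiency bound.

The original proof treats the two sampling schemes separately. It finds
influence functions by formal differentiation, as if the data were discrete,
and differentiates again to account for normalized weights. Double robustness
is then checked in four cases, and two remainder terms are expanded.

These calculations can be avoided. Let $\theta(Q)$ be the pair of DiD contrasts
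under a distribution $Q$, and let $\psi(w,m)$ be the doubly robust moment
function with weights $w$ and regressions $m$. To compare $Q$ with the true
distribution $P$, \emph{take the weights from $Q$ and the regressions from $P$}.
This one function has mean $\theta(Q)$ under $Q$, where its weights are correct.
It has mean proportional to $\theta(P)$ under $P$, where its regressions are
correct. For the ratio $\tau=\theta^Y/\theta^D$, subtraction gives
\begin{equation}\label{eq:intro}
\tau(Q)-\tau(P)
=\frac{(Q-P)\bigl[\psi^Y(w^Q,m^P)-\tau(P)\,\psi^D(w^Q,m^P)\bigr]}{\theta^D(Q)}.
\end{equation}
The EIF is read off by letting $Q$ tend to $P$.

\paragraph{Contributions}
The first contribution is the proof just described. A single identity,
Lemma~\ref{lem}, yields \eqref{eq:intro}, double robustness and the remainder
bound. It holds for arbitrary covariates and arbitrary normalizing constants,
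so normalized weights need no second influence function. Beyond elementary
probability, we cite only a textbook lemma on Donsker classes, and only for the
estimator without cross-fitting. Table~\ref{tab:map} lists the results covered.

The second contribution is a precise statement of the hypotheses. Read
literally, RP's conditions on anticipation, overlap and nuisance estimation are
too weak for the conclusions. We use the versions on which the original
arguments rely; see Remarks~\ref{rem:assumptions} and~\ref{rem:rates}.

\begin{table}[ht]
\centering\small
\caption{Correspondence with RP (arXiv version of May 2026)}\label{tab:map}
\begin{tabular}{lll}
\toprule
Result & Propositions in RP & Here\\
\midrule
Identification & 1, 5 & Proposition~\ref{prop:id}\\
EIF and efficiency bound & 2, 4, 6, 8 & Proposition~\ref{prop:eif}, Remark~\ref{rem:match}\\
Doubly robust estimands & 3, 7, 9 & Proposition~\ref{prop:dr}, Remark~\ref{rem:match}\\
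Remainder terms & 11, 12 & Proposition~\ref{prop:rem}\\
Plug-in and DML estimators & 13--16 & Proposition~\ref{prop:clt}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related literature}
Two lines of work offer other routes to these results.

The first is semiparametric DiD. \citet{sz} obtain the two-period moment
functions and their efficiency by a tangent space calculation for each sampling
scheme. \citet{cs} extend the estimators to staggered adoption, and \citet{csx}
derive an EIF for panel IDiD with one exposure date. The moment functions used
below come from this literature and from RP. They are instances of augmented
inverse probability weighting \citep{rrz}.

The second is the general theory of doubly robust functionals.
Lemma~\ref{lem} is a mixed bias identity in the sense of \citet{rltv} and
\citet{rsr}, and the balancing property behind it is a Riesz representation as
in \citet{cns}. \citet{kv} allow nonlinear dependence on quantities such as
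group shares, which adds Taylor terms to the bias. One standard passage from
such an identity to an EIF shows that a von Mises remainder is of second order
\citep[see][]{kennedy}. Another combines Neyman orthogonality with a chain rule
for the nuisance functions \citep{ckb}. Both need to control how the regressions
move under a perturbation. In \eqref{eq:intro} they do not move.

The closest argument we know is the proof of Proposition~1 in \citet{rsr}. For a
parameter assumed to be regular, it varies one nuisance function at a time so
that the product term drops out. Equation~\eqref{eq:intro} uses the same
cancellation at two fixed distributions, and so also proves that the derivative
exists. Linearizing an instrumental variables ratio through $Y-\tau D$ goes back
at least to \citet{ar}. Our treatment of the empirical process term is the usual
one \citep{dml,kennedy}.

\paragraph{Organization of the paper}
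Section~\ref{sec:id} states the population results and Section~\ref{sec:est} the
large-sample results. All five propositions are proved in
Appendix~\ref{app:proofs}. Appendix~\ref{app:other} supports the remarks and is
not needed for those proofs.

\paragraph{Notation}
We write $Qf$ or $Q[f]$ for $\int f\,dQ$, with any fitted quantities in $f$ held
fixed. The empirical measure is $P_n$, the Euclidean norm is $|\cdot|$, and
$\|f\|=(P|f|^2)^{1/2}$. Superscripts $Y$ and $D$ denote the two coordinates of a
vector in $\mathbb{R}^2$. The argument $X$ is often suppressed.

\section{Identification}\label{sec:id}

\subsection{Setup}

There are $\cT$ periods. A unit has covariates $X$ and is exposed to the
instrument from period $E\in\{2,\dots,\cT,\infty\}$ onward. Its period-$s$
treatment under exposure date $g$ is $D_s(g)\in\{0,1\}$. Its potential outcomes
$Y_s(0),Y_s(1)$ are integrable and depend only on current treatment. This
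notation incorporates staggered exposure, exclusion and no carryover. Put
\[
W_s(g):=\bigl(Y_s(D_s(g)),\,D_s(g)\bigr)^\top,\qquad W_s:=W_s(E).
\]

Fix $2\le e\le t\le\cT$ and let $A:=\one\{E=e\}$. The control indicator $C$ is
either $\one\{E=\infty\}$ (never exposed) or $\one\{E>t\}$ (not yet exposed).
Define
\[
\rho:=P(A=1),\qquad p(X):=P(A=1\mid X,A+C=1),\qquad r:=p/(1-p).
\]

\begin{assumption}[Sampling]\label{as:sample}
We observe $n$ independent copies of $O\sim P$. For panel data,
$O=(W_1,\dots,W_{\cT},E,X)$. For repeated cross-sections, $O=(W,E,X,T)$, the
periods $T=e-1$ and $T=t$ have positive probability, and given $T=s$ the vector
$(W,E,X)$ is distributed as $(W_s,E,X)$. In particular, $T$ is independent of
$(E,X)$.
\end{assumption}

\subsection{The LATT parameter}

The target is
\[
LATT(e,t):=\E[Y_t(1)-Y_t(0)\mid A=1,\ D_t(e)>D_t(\infty)],
\]
where the conditioning event is taken to have positive probability.

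\subsection{Identifying assumptions}

\begin{assumption}[Monotonicity]\label{as:mono}
$D_t(e)\ge D_t(\infty)$ almost surely.
\end{assumption}

\begin{assumption}[No anticipation]\label{as:na}
For $g=e$ and for every cohort $g$ in the control group,
$\E[W_s(g)-W_s(\infty)\mid X,E=g]=0$ whenever $s<g$.
\end{assumption}

\begin{assumption}[Parallel trends]\label{as:pt}
For $2\le s\le t$,
\[
\E[W_s(\infty)-W_{s-1}(\infty)\mid X,A=1]
=\E[W_s(\infty)-W_{s-1}(\infty)\mid X,C=1].
\]
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
$\rho>0$, and $P(C=1\mid X)>0$ almost surely on $\{P(A=1\mid X)>0\}$.
\end{assumption}

\begin{remark}\label{rem:assumptions}
RP's Assumption~5 states no anticipation only for the mean of the treatment,
but the proof applies it to the outcome as well. Assumption~\ref{as:na} records
both uses, and it holds whenever $D_s(g)=D_s(\infty)$ for $s<g$. RP's
Assumption~10 bounds $P(A=1\mid X)$ away from one, and the proofs then work with
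$A+C=1$, where this bounds $p$ away from one. Assumption~\ref{as:overlap} asks
only for $p<1$. Appendix~\ref{app:examples} shows that identification can fail
under the literal version of either condition.
\end{remark}

\subsection{Nonparametric identification}

\subsubsection{Notation}

In both sampling schemes, a DiD is a signed sum over $J$ cells. Cell $j$ has an
indicator $S_j$ and a sign $\sigma_j$, and the response is a vector
$V\in\mathbb{R}^2$. With $T_s:=\one\{T=s\}$, these are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
& $V$ & $S_1,\dots,S_J$ & $\sigma_1,\dots,\sigma_J$\\
\midrule
Panel data & $W_t-W_{e-1}$ & $A,\ C$ & $+,-$\\
Repeated cross-sections & $W$ & $AT_t,\ AT_{e-1},\ CT_t,\ CT_{e-1}$ & $+,-,-,+$\\
\bottomrule
\end{tabular}
\end{center}
Cells with the factor $A$ are \emph{exposed cells}, and the others are
\emph{control cells}. We also set $S_0:=A$. Sums over $j$ run from $1$ to $J$.

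For a distribution $Q$ of $O$, define the regressions and weights
\begin{equation}\label{eq:mw}
m_j^Q(X):=\E_Q[V\mid X,S_j=1],\qquad
w_j^Q:=\frac{S_j\,Q(A=1\mid X)}{Q(A=1)\,Q(S_j=1\mid X)},
\end{equation}
with $w_j^Q=0$ when $S_j=0$. In particular, $w_0^Q=A/Q(A=1)$. The nonparametric
model $\cP$ consists of all $Q$ such that $Q(A=1)>0$, each $Q(S_j=1\mid X)$ is
almost surely positive where $Q(A=1\mid X)$ is, and $V$ and each $w_j^QV$ are
integrable.

For $Q\in\cP$ we have $\E_Q[w_j^Q\mid X]=Q(A=1\mid X)/Q(A=1)$ for every $j$. The
weights therefore balance the covariates:
\begin{equation}\label{eq:balance}
Q[w_j^Q\,b(X)]=Q[w_0^Q\,b(X)]
\end{equation}
whenever $b\ge0$ or $A\,b(X)$ is integrable. Together with Jensen's inequality,
this gives
\begin{equation}\label{eq:int}
Q[w_0^Q|m_j^Q|]=Q[w_j^Q|m_j^Q|]\le Q[w_j^Q|V|]<\infty.
\end{equation}
The two DiD contrasts and, when $\theta^D(Q)\ne0$, their ratio are
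\[
\theta(Q):=\E_Q\Bigl[\sum_j\sigma_jm_j^Q(X)\Bigm|A=1\Bigr],\qquad
\tau(Q):=\theta^Y(Q)/\theta^D(Q).
\]
At $Q=P$ we write simply $m_j,w_j,\theta,\tau$.

\subsubsection{Panel data and repeated cross-sections}

\begin{proposition}[Identification]\label{prop:id}
Under Assumptions~\ref{as:sample}--\ref{as:overlap}, $\theta^D>0$ and
$\tau=LATT(e,t)$.
\end{proposition}

\noindent Proof in Appendix~\ref{app:id}.

\medskip
The remaining results concern $\tau$ and need none of
Assumptions~\ref{as:mono}--\ref{as:pt}. From now on we maintain only
Assumptions~\ref{as:sample} and~\ref{as:overlap}, $\theta^D\ne0$, and
integrability of each $w_jV$, so that $P\in\cP$. The last condition is automatic
when $p$ is bounded away from one.

\paragraph{Weights}
Let $r_j:=r$ for control cells, and $r_j:=1$ for exposed cells and $j=0$. Let
$\lambda_j$ be the probability of the period of cell $j$, with $\lambda_j:=1$ for
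panel data and for $j=0$. By Assumption~\ref{as:sample}, $P(S_j=1\mid X)$ equals
$\lambda_jP(A=1\mid X)$ or $\lambda_jP(C=1\mid X)$. Since $Pw_j=1$, it follows
that
\begin{equation}\label{eq:hajek}
w_j=S_jr_j/c_j,\qquad c_j:=\rho\lambda_j=P[S_jr_j].
\end{equation}
These are RP's normalized weights.

\paragraph{Moment function and EIF}
For working weights $v=(v_0,\dots,v_J)$ and working regressions
$\mu=(\mu_1,\dots,\mu_J)$, define
\begin{equation}\label{eq:psi}
\psi(v,\mu):=\sum_j\sigma_j\bigl\{v_0\,\mu_j(X)+v_j\,(V-\mu_j(X))\bigr\}.
\end{equation}
Let $\ell:=(1,-\tau)$, a row vector, so that $\ell\theta=0$. Put
\begin{equation}\label{eq:phi}
\varphi:=\ell\,\psi(w,m)/\theta^D.
\end{equation}

A \emph{path} with score $h$ is a family of distributions
$dQ_\eps=(1+\eps h_\eps)\,dP$, where the $h_\eps$ are uniformly bounded and
converge almost surely to $h$ as $\eps\to0$. As usual, the EIF is the element of
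the closed linear span of the scores in $L^2(P)$ that represents the derivative
of the target along paths. Its second moment is the efficiency bound
\citep[Section~25.3]{vdv}.

\begin{proposition}[Efficient influence function]\label{prop:eif}
We have $P\varphi=0$, and along every path
\[
\frac{d}{d\eps}\tau(Q_\eps)\Big|_{\eps=0}=P[\varphi h].
\]
If $P\varphi^2<\infty$, then $\varphi$ is the EIF of $\tau$ in $\cP$, and the
nonparametric efficiency bound is $P\varphi^2$.
\end{proposition}

\noindent Proof in Appendix~\ref{app:eif}.

\begin{remark}\label{rem:model}
As in RP, the bound is the nonparametric one. Exploiting parallel trends in
further periods or groups can lower it \citep{csx}. For repeated cross-sections,
imposing independence of $T$ and $(A,C,X)$ on the model leaves the EIF unchanged.
So does imposing independence of $T$ and $(E,X)$ if the controls form one cohort.
If they pool several cohorts, the latter restriction can lower the bound.
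Appendix~\ref{app:stationary} gives the EIF in each of these stationary models.
\end{remark}

\subsubsection{Double robustness}

Given a working propensity score $\pi(X)$, form weights $v_j$ as
$S_jr_j/P[S_jr_j]$ with $\pi/(1-\pi)$ in place of $r$. The doubly robust estimand
is
\[
\tau^{dr}:=P\psi^Y(v,\mu)\big/P\psi^D(v,\mu).
\]
We take its terms to exist: the normalizing constants are positive and finite,
and $A\mu_j$ and $v_j(V-\mu_j)$ are integrable.

\begin{proposition}[Double robustness]\label{prop:dr}
Suppose that $\pi=p$, or that $\mu_j=m_j$ for every control cell. Then
$P\psi(v,\mu)=\theta$, and hence $\tau^{dr}=\tau$. The working regressions for
exposed cells are unrestricted.
\end{proposition}

\noindent Proof in Appendix~\ref{app:dr}.

\begin{remark}[Agreement with RP's formulas]\label{rem:match}
Pair each exposed cell $i$ with the corresponding control cell $j$. Their joint
contribution to \eqref{eq:psi} is
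\[
\sigma_i\bigl\{(v_i-v_j)(V-\mu_j)+(v_0-v_i)(\mu_i-\mu_j)\bigr\}.
\]
For panel data $v_1=v_0$, so $\psi=(v_1-v_2)(V-\mu_2)$ and $\mu_1$ cancels. This
gives the formulas of RP's Propositions~2 and~3. For repeated cross-sections,
\eqref{eq:phi} is the formula of RP's Proposition~6. The means of the second
terms above add up to the corrections $\kappa^Y,\kappa^D$ of RP's Proposition~7.

The influence functions in RP's Propositions~4 and~8 center each weighted term.
The centering subtracts
$\ell\{w_0\theta+\sum_j\sigma_jw_jP[w_j(V-m_j)]\}/\theta^D$ from $\varphi$.
This quantity is zero, so those functions also equal $\varphi$.
\end{remark}

\section{Estimation and inference}\label{sec:est}

Split the sample into a fixed number $K$ of equal folds, with empirical measures
$P_n^k$. For $K\ge2$, the fits $\hat p,\hat m_j$ used on a fold are computed from
the other folds. For $K=1$, they are computed from the whole sample. Let
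$\hat r,\hat r_j$ be the corresponding versions of $r,r_j$. Suppressing the fold
index on fitted quantities, set
\[
\hat c_j:=P_n^k[S_j\hat r_j],\qquad
\hat w_j:=\frac{S_j\hat r_j}{\hat c_j},\qquad
\hat\theta:=\frac1K\sum_{k=1}^KP_n^k\psi(\hat w,\hat m),\qquad
\hat\tau:=\frac{\hat\theta^Y}{\hat\theta^D}.
\]
By Remark~\ref{rem:match}, $\hat\tau$ is the plug-in estimator when $K=1$ and the
DML estimator when $K\ge2$. For panel data $\hat m_1$ cancels and is never
computed, so in the analysis we set $\hat m_1:=m_1$.

Collect in one vector $\hat f$ the functions that the estimator averages:
\[
A,\qquad A\sum_j\sigma_j\hat m_j,\qquad
S_j\hat r_j,\qquad S_j\hat r_j(V-\hat m_j)\qquad(1\le j\le J).
\]
Let $f$ be the same vector at the true nuisance functions. Write
$a_j:=\|S_j(\hat r_j-r_j)\|$ and $b_j:=\|\hat m_j-m_j\|$. Then
$a_j\le\|\hat r-r\|$ for control cells, and $a_j=0$ otherwise.

\begin{assumption}[Nuisance estimators]\label{as:fit}
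On every fold:
\begin{enumerate}[label=(\roman*),nosep]
\item $f\in L^2(P)$, $\|\hat f-f\|=o_P(1)$, and $b_j=o_P(1)$ for every cell;
\item $a_jb_j=o_P(n^{-1/2})$ for every control cell;
\item if $K=1$, the coordinates of $\hat f$ belong to a fixed $P$-Donsker class
with probability tending to one.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:rates}
Part (ii) follows from RP's product rate condition, and (iii) spells out the
Donsker condition. Part (i) is mean-square consistency, with no rate. It holds if
$V\in L^2(P)$, $p$ and $\hat p$ are uniformly bounded away from one, and $\hat p$
and the $\hat m_j$ are $L^2(P)$-consistent (Appendix~\ref{app:primitive}). RP
relies on consistency to discard the empirical process term, but lists it only
for the exposed cells. Without it the DML conclusion is false
(Appendix~\ref{app:examples}). RP's separate condition on weight fluctuations is
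not needed.
\end{remark}

\subsection{Remainder terms}

\begin{proposition}[Remainder]\label{prop:rem}
Under Assumption~\ref{as:fit}, on every fold,
\[
R:=P\psi(\hat w,\hat m)-(\rho/\hat c_0)\,\theta=o_P(n^{-1/2}).
\]
In particular, $P[\ell\psi(\hat w,\hat m)]=\ell R=o_P(n^{-1/2})$.
\end{proposition}

\noindent Proof in Appendix~\ref{app:est}.

\subsection{Plug-in and DML estimators}

\begin{proposition}[Asymptotic normality]\label{prop:clt}
Under Assumption~\ref{as:fit},
\[
\sqrt n(\hat\tau-\tau)=\sqrt n\,P_n\varphi+o_P(1)
\ \overset{d}{\to}\ N(0,P\varphi^2).
\]
For $K\ge2$, the limiting variance is consistently estimated by
\[
\hat\Omega:=\frac{1}{(\hat\theta^D)^2}\,\frac1K\sum_{k=1}^K
P_n^k\bigl[\{\psi^Y(\hat w,\hat m)-\hat\tau\,\psi^D(\hat w,\hat m)\}^2\bigr].
\]
\end{proposition}

\noindent Proof in Appendix~\ref{app:est}.

\medskip
By Slutsky's lemma, the Wald intervals based on $\hat\Omega$ have asymptotically
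correct coverage whenever $P\varphi^2>0$.

\begin{remark}[Variants]
The proofs use the normalizing constants only through \eqref{eq:c} below, and
through $\hat c_1=\hat c_0$ for panel data. One may therefore use any
$\sqrt n$-consistent estimates of $\rho\lambda_j$, such as training-sample
frequencies. One may also average the $\hat c_j$ over folds, with $a_j$ read as a
maximum over folds.

RP's Propositions~13 and~14 take the empirical process and remainder terms of
$\ell\psi$ to be negligible by hypothesis. In that formulation, the conclusion
follows from the exact equation
$\hat\theta^D(\hat\tau-\tau)=P_n[\ell\psi(\hat w,\hat m)]$ and the consistency of
$\hat\theta^D$, which RP also uses.
\end{remark}

\section{Conclusion}

The two sampling schemes differ only in their list of cells. In each cell, the
bias of the moment function is a weight error times a regression error. Setting
one factor to zero gives double robustness, and bounding both gives the remainder
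estimate. Setting one factor to zero at the perturbed distribution and the other
at the true distribution gives the EIF.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Identification}\label{app:id}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
By overlap, all the conditional means below are defined almost surely on
$\{P(A=1\mid X)>0\}$. Every control cohort has $E>t$. Applying
Assumptions~\ref{as:sample}, \ref{as:na} and~\ref{as:pt} in turn, the last summed
over $s=e,\dots,t$, gives
\begin{align*}
\sum_j\sigma_jm_j(X)
&=\E[W_t-W_{e-1}\mid X,A=1]-\E[W_t-W_{e-1}\mid X,C=1]\\
&=\E[W_t(e)-W_{e-1}(\infty)\mid X,A=1]
  -\E[W_t(\infty)-W_{e-1}(\infty)\mid X,C=1]\\
&=\E[W_t(e)-W_t(\infty)\mid X,A=1].
\end{align*}
By monotonicity, $U:=D_t(e)-D_t(\infty)$ is the complier indicator, and
$W_t(e)-W_t(\infty)=U\,(Y_t(1)-Y_t(0),\,1)^\top$. Averaging given $A=1$ yields
$\theta=\E[U\mid A=1]\,(LATT(e,t),\,1)^\top$, where $\E[U\mid A=1]>0$.
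\end{proof}

\subsection{The identity}

\begin{lemma}\label{lem}
Let $Q\in\cP$. Let $v_0$ be a constant multiple of $A$, and for $j\ge1$ let $v_j$
be $S_j$ times a function of $X$. Put $\delta_j:=\mu_j-m_j^Q$, and suppose that
$A\delta_j$, $v_j\delta_j$ and $v_j(V-\mu_j)$ are $Q$-integrable. Then
\begin{equation}\label{eq:identity}
Q\psi(v,\mu)=(Qv_0)\,\theta(Q)
+\sum_j\sigma_j\,Q\bigl[\{(v_0-w_0^Q)-(v_j-w_j^Q)\}\,\delta_j\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Substituting $\mu_j=m_j^Q+\delta_j$ in \eqref{eq:psi} gives
\[
\psi(v,\mu)=v_0\sum_j\sigma_jm_j^Q+\sum_j\sigma_jv_j(V-m_j^Q)
+\sum_j\sigma_j(v_0-v_j)\delta_j.
\]
The first term has mean $(Qv_0)\theta(Q)$. Each summand of the second has mean
zero given $(X,S_j)$. In the third, subtract $(w_0^Q-w_j^Q)\delta_j$ from
$(v_0-v_j)\delta_j$. By \eqref{eq:balance}, this does not change the mean.
\end{proof}

\subsection{Influence function}\label{app:eif}

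\begin{proof}[Proof of Proposition~\ref{prop:eif}]
Lemma~\ref{lem} gives $P\psi(w,m)=\theta$, so $P\varphi=0$.

Fix a path, and write $Q:=Q_\eps$ and $q:=1+\eps h_\eps$ for small $\eps$. For any
event $F$, we have $Q(F\mid X)=\E[\one_Fq\mid X]/\E[q\mid X]$. Each probability
in \eqref{eq:mw} therefore equals its value under $P$ times a factor that is
uniformly $1+O(\eps)$. Hence $|w_j^Q-w_j|\le M|\eps|\,w_j$ for a constant $M$,
and $Q\in\cP$. With \eqref{eq:int}, this bound shows that
\[
\psi_\eps:=\psi(w^Q,m)\to\psi(w,m)\quad\text{in }L^1(P),
\]
and that $(w^Q,m)$ meets the integrability conditions of Lemma~\ref{lem} at both
$Q$ and $P$.

Apply the lemma at $Q$, where the weight errors vanish, and at $P$, where the
regression errors vanish:
\[
Q\psi_\eps=\theta(Q),\qquad P\psi_\eps=(Pw_0^Q)\,\theta.
\]
The first equation gives $\theta(Q)=P[q\psi_\eps]\to\theta$. Since
$\ell\theta=0$, the two together give
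\[
\theta^D(Q)\{\tau(Q)-\tau\}=\ell\theta(Q)=(Q-P)[\ell\psi_\eps]
=\eps\,P[h_\eps\,\ell\psi_\eps],
\]
which is \eqref{eq:intro}. Divide by $\eps\,\theta^D(Q)$. As $h_\eps\to h$
boundedly and $\psi_\eps$ converges in $L^1(P)$, the limit is $P[\varphi h]$.

Finally, every bounded mean-zero $h$ is a score, by taking $h_\eps=h$. These
functions are dense among the mean-zero elements of $L^2(P)$, so their closure
contains $\varphi$ when $P\varphi^2<\infty$.
\end{proof}

\subsection{Double robustness}\label{app:dr}

\begin{proof}[Proof of Proposition~\ref{prop:dr}]
The weights for $j=0$ and for exposed cells do not involve $\pi$, so they equal
$w_j$. Thus $v_0=w_0$, and every cell has $v_j=w_j$ or $\mu_j=m_j$.
Lemma~\ref{lem} applies at $P$ by \eqref{eq:balance} and \eqref{eq:int}. Every
summand in \eqref{eq:identity} vanishes, and $Pv_0=1$.
\end{proof}

\subsection{Estimation}\label{app:est}

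Fix a fold $k$ and write $\nu_n:=P_n^k-P$. Both proofs use
\begin{equation}\label{eq:emp}
\nu_n\hat f=\nu_nf+o_P(n^{-1/2})=O_P(n^{-1/2}).
\end{equation}
For $K\ge2$, condition on the other folds. By Chebyshev's inequality, the
conditional probability that $\sqrt n\,|\nu_n(\hat f-f)|>\eta$ is at most
$\min\{1,K\|\hat f-f\|^2/\eta^2\}$, and the expectation of this bound tends to
zero for each $\eta>0$. For $K=1$, apply Lemma~19.24 of \citet{vdv} to each
coordinate. It states that $\sqrt n(P_n-P)(\hat g-g)=o_P(1)$ if $\hat g$ takes
values in a $P$-Donsker class, $g\in L^2(P)$ and $\|\hat g-g\|=o_P(1)$. In both
cases $\nu_nf=O_P(n^{-1/2})$, because $f\in L^2(P)$.

\begin{proof}[Proof of Proposition~\ref{prop:rem}]
By \eqref{eq:hajek}, \eqref{eq:emp} and $a_j\le\|\hat f-f\|$,
\begin{equation}\label{eq:c}
\hat c_j-c_j=\nu_n[S_j\hat r_j]+P[S_j(\hat r_j-r_j)]
=O_P(n^{-1/2}+a_j)=o_P(1).
\end{equation}
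Since $\hat w_j-w_j=\{S_j(\hat r_j-r_j)-(\hat c_j-c_j)w_j\}/\hat c_j$ and
$c_j>0$, we get $\|\hat w_j-w_j\|=O_P(n^{-1/2}+a_j)$ for $0\le j\le J$.

With probability tending to one, $\hat f$ and each $\hat m_j-m_j$ are in
$L^2(P)$, so Lemma~\ref{lem} applies at $P$. As $P\hat w_0=\rho/\hat c_0$, the
Cauchy--Schwarz inequality and Assumption~\ref{as:fit} give
\[
|R|\le\sum_j\bigl(\|\hat w_0-w_0\|+\|\hat w_j-w_j\|\bigr)b_j
=O_P\Bigl(\sum_j(n^{-1/2}+a_j)b_j\Bigr)=o_P(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
By \eqref{eq:psi}, $\psi(\hat w,\hat m)=\hat B\hat f$ for a matrix $\hat B$ with
entries $0$ and $\pm1/\hat c_j$. Likewise $\psi(w,m)=Bf$, and $\hat B\to B$ in
probability by \eqref{eq:c}. So \eqref{eq:emp} gives
$\nu_n\psi(\hat w,\hat m)=\nu_n\psi(w,m)+o_P(n^{-1/2})$. Adding
Proposition~\ref{prop:rem},
\[
P_n^k\psi(\hat w,\hat m)
=(\rho/\hat c_0)\,\theta+(P_n^k-P)\psi(w,m)+o_P(n^{-1/2}).
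\]
Averaging over folds shows that $\hat\theta\to\theta$ in probability. Multiplying
by $\ell$ before averaging removes the first term and leaves
\[
\hat\theta^D(\hat\tau-\tau)=\ell\hat\theta=\theta^D\,P_n\varphi+o_P(n^{-1/2}).
\]
Divide by $\hat\theta^D$ and apply the central limit theorem.

For $K\ge2$, Markov's inequality conditional on the other folds gives
$P_n^k|\hat f-f|^2=o_P(1)$. By the Cauchy--Schwarz inequality and the law of large
numbers, $P_n^k[\hat f\hat f^\top]\to P[ff^\top]$ in probability. Therefore
$\hat\Omega\to\ell B\,P[ff^\top]B^\top\ell^\top/(\theta^D)^2=P\varphi^2$ in
probability.
\end{proof}

\section{Other calculations}\label{app:other}

\subsection{The three tacit conditions}\label{app:examples}

\paragraph{No anticipation}
Take two periods and no covariates. Let $E$ be uniform on $\{2,\infty\}$, and let
$\xi$ be an independent Bernoulli$(1/2)$ variable. Set
\[
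D_1(\infty)=\xi,\quad D_1(2)=1-\xi,\quad D_2(\infty)=0,\quad D_2(2)=1,\quad
Y_1(d)=d\xi,\quad Y_2(d)=0.
\]
Monotonicity, overlap, parallel trends and no anticipation for the mean treatment
all hold, and $LATT(2,2)=0$. The mean of $V$ is $(0,\frac12)^\top$ among the
exposed and $(-\frac12,-\frac12)^\top$ among the controls. Hence $\tau=\frac12$.

\paragraph{Overlap}
Take never-exposed controls and a binary covariate. Let $E$ be uniform on
$\{2,3\}$ when $X=1$ and on $\{2,\infty\}$ when $X=0$. Every cohort has
conditional probability at most $\frac12$. Yet no control has $X=1$, so the control
regression is undefined on part of cohort~2.

\paragraph{Consistency}
Take a two-period panel with $E$ uniform on $\{2,\infty\}$ and an independent
$X\sim N(0,1)$. Let $D_1(g)=0$ and $D_2(g)=\one\{g=2\}$, and let all outcomes be
zero. Then $\tau=0$ and $\varphi=0$. The fits $\hat p=p=\frac12$ and
$\hat m_2=(X,0)^\top$ make the product of errors zero. But $\hat\tau$ is the
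control mean of $X$ minus its exposed mean, averaged over folds. Thus
$\sqrt n\,\hat\tau\overset{d}{\to}N(0,4)$, although $P\varphi^2=0$.

\subsection{Sufficient conditions for consistency}\label{app:primitive}

Suppose that $V\in L^2(P)$, that $r,\hat r\le\bar r$ for a constant
$\bar r\ge1$, and that $\|\hat p-p\|$ and all $b_j$ are $o_P(1)$. Then
$\|\hat r-r\|=o_P(1)$. Jensen's inequality gives $S_jm_j\in L^2(P)$, and
\eqref{eq:balance} then gives $Am_j\in L^2(P)$, so $f\in L^2(P)$. With
$\zeta_j:=S_j|V-m_j|$, for every $M>0$,
\[
\bigl\|S_j\hat r_j(V-\hat m_j)-S_jr_j(V-m_j)\bigr\|
\le\bar r\,b_j+Ma_j+\bar r\,\|\zeta_j\one\{\zeta_j>M\}\|.
\]
Let $n\to\infty$ and then $M\to\infty$. The other coordinates of $\hat f-f$ have
norm at most $a_j$ or $\sum_jb_j$. This proves Assumption~\ref{as:fit}(i).

\subsection{Imposing stationarity on the model}\label{app:stationary}

Consider repeated cross-sections with $P\varphi^2<\infty$. Let $H$ be $(A,C,X)$ or
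$(E,X)$, and restrict $\cP$ to distributions under which $T$ and $H$ are
independent. We show that the EIF is $\Pi\varphi$, where
\[
\Pi h:=h-\E[h\mid H,T]+\E[h\mid H].
\]

Each event $S_j=1$ with $j\ge1$ fixes $(A,C,T)$, so
$\E[\varphi\mid A,C,X,T]=w_0\sum_j\sigma_j\ell m_j/\theta^D$. This does not involve
$T$. It follows that $\E[\varphi\mid T]=0$, and that $\Pi\varphi=\varphi$ when
$H=(A,C,X)$. If the controls form one cohort, each cell also fixes $(E,T)$, and
$\Pi\varphi=\varphi$ for $H=(E,X)$ as well.

For bounded mean-zero $h$, the path $(1+\eps\Pi h)\,dP$ multiplies the law of
$(H,T)$ by $1+\eps\E[h\mid H]$, which preserves independence. Since $\Pi$ is
continuous on $L^2(P)$, $\Pi\varphi$ is a limit of scores of the restricted model.
Conversely, the density $q$ along a path that preserves independence satisfies
$\E[q\mid H,T]=\E[q\mid H]\,\E[q\mid T]$. Its score therefore satisfies
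$\E[h\mid H,T]=\E[h\mid H]+\E[h\mid T]$, and
\[
P[(\varphi-\Pi\varphi)h]=P[\varphi\,(h-\Pi h)]=P\bigl[\varphi\,\E[h\mid T]\bigr]=0.
\]
So $\Pi\varphi$ represents the derivative in Proposition~\ref{prop:eif} and is the
EIF.

Finally, suppose the controls pool two cohorts that occur at the same values of
$X$, and whose conditional means of $\ell W_s$ differ by the same nonzero constant
in all periods. Among controls with $r(X)>0$, $\E[\varphi\mid E,X,T]$ then takes
opposite nonzero signs at $T=t$ and $T=e-1$. For $H=(E,X)$ we get
$\Pi\varphi\ne\varphi$. As $\Pi$ is an orthogonal projection, the bound is strictly
smaller than $P\varphi^2$.

\end{document}
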